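\documentclass[a4paper,12pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\prob}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ES}{\operatorname{ES}}
\newcommand{\el}{\operatorname{el}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\lo}{\underline{\rho}}
\newcommand{\up}{\overline{\rho}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Coherence and approximate elicitability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Expectiles are the only elicitable law-invariant coherent risk measures. Forecasts of any other such measure can only be scored with a bias. We ask which scoring function has the smallest bias, and whether it elicits an expectile. We show that, among all order-sensitive scoring functions, the minimum is attained by an asymmetric power loss. If bias is measured in mean absolute deviations, an expectile is always optimal. If it is measured relative to the range, an expectile is optimal up to a factor six, but for expected shortfall the best exponent tends to $3-\sqrt2$ in the tail. If it is measured in standard deviations, the characterization of expectiles is unstable: some coherent risk measures are arbitrarily close to an elicitable functional and arbitrarily far from all expectiles. We determine all almost elicitable risk measures in this case.
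\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{expected shortfall (ES) at level} $\alpha\in(0,1]$ of a loss $X$ with quantile function $F_X^{-1}$ is
\[
\ES_\alpha(X)=\frac1\alpha\int_{1-\alpha}^1F_X^{-1}(u)\,du .
\]
Throughout, positive values are losses and small $\alpha$ refers to the far tail. ES is coherent in the sense of \citet{Artzner1999}. However, it is not \emph{elicitable}, that is, it is not the minimizer of an expected score \citep{Gneiting2011}. \citet{Ziegel2016} showed that the only law-invariant coherent risk measures with this property are expectiles; see also \citet{Weber2006}, \citet{BelliniBignozzi2015} and \citet{DelbaenETAL2016}, who treat convex risk measures.

These results do not say how far a given risk measure is from being elicitable. The question matters whenever forecasts of a single number are ranked by a score. For ES one can avoid it by asking for value at risk as well \citep{FisslerZiegel2016}. Otherwise, the score rewards some other functional, which should be as close to the intended one as possible. Ziegel's theorem suggests a candidate. \emph{Is the elicitable functional nearest to a coherent risk measure an expectile?}

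We measure the distance between two functionals by their largest difference in units of the $L^p$-dispersion of the loss. Our main result, Theorem \ref{thm:main}, reduces the search over all order-sensitive scoring functions to two parameters. If such a score elicits a functional that lies between two equivariant bounds, then so does an asymmetric power loss. The answer to the question then depends on $p$.
\begin{itemize}
\item For $p=1$ it is yes, for every coherent risk measure (Theorem \ref{thm:expectile}). For ES we find the optimal expectile and its bias in closed form.
\item For $p=\infty$ it is yes up to a factor six, but not exactly. Every scoring function misses $\ES_{0.025}$ by more than $16.97\%$ of the range for some distribution, and a power loss with exponent about $1.587$ never misses it by more than $16.98\%$ (Theorem \ref{thm:ES}).
\item For $1<p<\infty$ it is no, not even up to a constant factor. Expectiles have to be replaced by a two-parameter family of coherent risk measures, and this family suffices (Theorems \ref{thm:kappa} and \ref{thm:unstable}).
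\end{itemize}

The closest quantitative results that we know are the inequalities between expectiles and spectral risk measures in \citet[Section 4.3]{Ziegel2016}, \citet{Delbaen2013}, \citet{BelliniETAL2014} and \citet{DrapeauTadese2020}. They compare two given risk measures. We are not aware of earlier work that optimizes over scoring functions, or of a stability result for the characterization of expectiles.

Sections \ref{sec:elicit} and \ref{sec:coherent} collect what we need about scoring functions and risk measures. The results are stated and proved in Section \ref{sec:main}, and Section \ref{sec:disc} describes what remains open.

\section{Elicitability}\label{sec:elicit}

Let $\mathcal P$ be the class of finitely supported distributions on $\R$. We identify random variables on a standard atomless probability space with their distributions, and write $B_u=u\delta_1+(1-u)\delta_0$. A functional $T$ on $\mathcal P$ is \emph{equivariant} if $T(\lambda X+c)=\lambda T(X)+c$ for all $\lambda>0$ and $c\in\R$.

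A \emph{scoring function} is a map $s:\R^2\to\R$ such that, for every $X\in\mathcal P$, the expected score $x\mapsto\E s(x,X)$ attains its minimum. The set of minimizers is denoted by $T_s(X)$, and functionals of the form $T_s$ are called \emph{elicitable}. As the expected score is affine in the distribution, they have convex level sets \citep{Osband1985}:
\begin{equation}\label{eq:osband}
T_s(P)\cap T_s(Q)\subseteq T_s(\lambda P+(1-\lambda)Q),\qquad\lambda\in[0,1].
\end{equation}

\begin{defn}
A scoring function $s$ is \emph{order-sensitive} if, for all $X\in\mathcal P$, the expected score is strictly decreasing on $(-\infty,\inf T_s(X))$ and strictly increasing on $(\sup T_s(X),\infty)$.
\end{defn}

Of two forecasts that err on the same side, such a score prefers the better one. All scoring functions that are convex in $x$ are order-sensitive. So are those that are continuous in $x$, provided $T_s$ is single valued, surjective and bounded on segments; see \citet{Nau1985} and \citet[Propositions 2.2 and 2.5]{FisslerZiegel2019}.

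For $q\ge0$ and $\beta>0$, consider the \emph{power score}
\[
s_{q,\beta}(x,y)=\beta(y-x)_+^{1+q}+(x-y)_+^{1+q}.
\]
It elicits a \emph{power quantile} $T_{q,\beta}$ \citep{Chen1996}. The set $T_{0,\beta}(X)$ consists of the quantiles $t$ with $\prob(X>t)\le1/(1+\beta)\le\prob(X\ge t)$. For $q>0$, $T_{q,\beta}(X)$ is the unique solution $t$ of
\begin{equation}\label{eq:power}
\beta\,\E(X-t)_+^q=\E(t-X)_+^q .
\end{equation}
It is equivariant, and increasing in $X$ and in $\beta$. Its value $k(u)=T_{q,\beta}(B_u)$ is determined by
\begin{equation}\label{eq:k}
\Big(\frac{k(u)}{1-k(u)}\Big)^q=\frac{\beta u}{1-u}.
\end{equation}
The functionals $e_\beta=T_{1,\beta}$ are the \emph{expectiles} of \citet{NeweyPowell1987}, and $e_1=\E$. They are coherent for $\beta\ge1$. Up to the sign convention, $e_\beta$ is the risk measure $\mathfrak l_{1/\beta}$ of \citet{Ziegel2016}. We put $h_\beta(u)=e_\beta(B_u)=\beta u/(\beta u+1-u)$.

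For $p\in[1,\infty]$ let $D_p(X)=\min_c\|X-c\|_p$. Thus $D_1$ is the mean absolute deviation from the median, $D_2$ is the standard deviation, and $D_\infty$ is half the range.

\begin{defn}
For possibly set-valued functionals $S$ and $T$, the distance $d_p(S,T)\in[0,\infty]$ is the infimum of all $\eps\ge0$ such that
\[
|x-t|\le\eps D_p(X)\qquad\text{for all }X\in\mathcal P,\ x\in S(X),\ t\in T(X).
\]
The \emph{bias} of a scoring function $s$ for a functional $\rho$ is $d_p(\rho,T_s)$.
\end{defn}

If the bias is finite, then $T_s(\delta_t)=\{\rho(\delta_t)\}$. For equivariant $\rho$ this set is $\{t\}$, and \eqref{eq:osband} gives
\begin{equation}\label{eq:dilute}
t\in T_s(P)\quad\Longrightarrow\quad t\in T_s(\lambda P+(1-\lambda)\delta_t).
\end{equation}

Little is lost by working on $\mathcal P$. Lower bounds on the bias persist on any larger class. Upper bounds for $T_{q,\beta}$ with $q>0$ extend to all bounded losses by uniform approximation.

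\section{Coherent risk measures}\label{sec:coherent}

A \emph{coherent risk measure} is an increasing, subadditive and equivariant map $\rho:L^\infty\to\R$. We only consider law-invariant ones. By the theorem of \citet{Kusuoka2001}, in the form given by \citet{JouiniETAL2006}, there is a set $\mathcal M$ of probability measures on $[0,1]$ such that
\[
\rho(X)=\sup_{m\in\mathcal M}\int_{[0,1]}\ES_\alpha(X)\,m(d\alpha),
\]
where $\ES_0$ is the essential supremum. Hence $\rho$ is increasing in convex order, and $\rho\ge\E$. The function
\[
h(u)=\rho(B_u)=\sup_{m\in\mathcal M}\int_{[0,1]}\min(u/\alpha,1)\,m(d\alpha),\qquad u\in(0,1],
\]
is increasing, $h(u)/u$ is decreasing, and $h(u)\ge u$. In particular, $h$ is continuous. \emph{We assume throughout that $h(0+)=0$.} This says that no $m\in\mathcal M$ charges the essential supremum in the limit of rare events. It holds for ES, for expectiles, and whenever $d_p(\rho,\E)<\infty$ for some $p<\infty$.

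We compare the quantities
\[
\el_p^*(\rho)\le\el_p(\rho)\le\ex_p(\rho)\le L_p(\rho).
\]
Here $\el_p^*(\rho)$ is the infimum of the bias over all scoring functions, $\el_p(\rho)$ is the infimum over the order-sensitive ones, $\ex_p(\rho)=\inf_{\beta\ge1}d_p(\rho,e_\beta)$, and $L_p(\rho)=d_p(\rho,\E)$.

If $A$ is an event of probability $u\in(0,1)$, then
\begin{equation}\label{eq:cond}
\rho(X)\ge h(u)\,\E[X|A]+(1-h(u))\,\E[X|A^c].
\end{equation}
Indeed, if $\E[X|A]\ge\E[X|A^c]$, the right-hand side is the risk of $\E[X|\sigma(A)]$, and otherwise it is at most $\E X$. For $\rho=e_\beta$ and non-constant $X$, equation \eqref{eq:power} shows that equality holds for $A=\{X>e_\beta(X)\}$.

The next lemma evaluates \eqref{eq:cond} at mixtures of a two-point distribution with a constant. Such mixtures are the test distributions in the proof of \citet[Theorem 4.1]{Ziegel2016}.

\begin{lem}\label{lem:three}
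Let $0<u<v<1$, $t\in[0,1]$, and
\[
r=\frac{u(1-v)}{v(1-u)},\quad
P_t=\frac{1-v}{1-u}B_u+\frac{v-u}{1-u}\delta_t,\quad
Q_t=\frac uvB_v+\frac{v-u}{v}\delta_t .
\]
Then
\begin{align}
\rho(P_t)-t&\ge r(1-t)h(v)-t(1-h(v)),\label{eq:P}\\
\rho(Q_t)-t&\ge(1-t)h(u)-rt(1-h(u)).\label{eq:Q}
\end{align}
\end{lem}
\begin{proof}
The distribution $P_t$ puts mass $1-v$ at $0$, mass $rv$ at $1$ and the rest at $t$. Apply \eqref{eq:cond} to the event of probability $v$ that carries the last two parts. The distribution $Q_t$ puts mass $u$ at $1$, mass $r(1-u)$ at $0$ and the rest at $t$. Apply \eqref{eq:cond} to the event that carries the first part.
\end{proof}

\section{Coherence and approximate elicitability}\label{sec:main}

\subsection{Scoring functions of least bias}

Our main theorem does not use coherence. It applies to any equivariant tolerance band that is narrow enough to separate two Bernoulli distributions.

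\begin{thm}\label{thm:main}
Let $\lo,\up:\mathcal P\to\R$ be equivariant, and suppose that $\up(B_u)<x<\lo(B_v)$ for some $u,v,x\in(0,1)$. Suppose that there is an order-sensitive scoring function $s$ with
\[
T_s(X)\subseteq[\lo(X),\up(X)],\qquad X\in\mathcal P.
\]
Then the set of all $(q,\beta)\in[0,\infty)\times(0,\infty)$ such that $T_{q,\beta}(X)$ meets $[\lo(X),\up(X)]$ for every $X\in\mathcal P$ is non-empty and compact.
\end{thm}

The proof is given in Section \ref{sec:proof}, and we only outline it here. Differences of scores yield a function $V$ such that $\E V(X)$ has the correct sign whenever the band of $X$ excludes zero. Two-point distributions show that the set of all such functions, suitably normalized, is compact. Changes of scale act on this set and have a common fixed point, which is a power function.

\begin{rem}
Neither $s$ nor $T_s$ is assumed to have any symmetry, so the theorem resembles the Hunt--Stein theorem on invariant minimax tests. The use of a fixed point theorem to extract a power function from the dilations of a given function goes back to \citet{LindenstraussTzafriri1971}, in the theory of Orlicz sequence spaces. For the exact statement that positively homogeneous generalized quantiles are power quantiles, see \citet{BelliniETAL2014}.
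\end{rem}

\begin{cor}\label{cor:best}
Let $\rho$ be a coherent risk measure and $p\in[1,\infty]$. If $\el_p(\rho)<\infty$, then $\el_p(\rho)=d_p(\rho,T_{q,\beta})$ for some $q\ge0$ and $\beta>0$.
\end{cor}
\begin{proof}
Put $\eps=\el_p(\rho)$. Suppose first that $p=\infty$ and $\eps\ge1$, and choose $\beta$ with $h(1/(1+\beta))=1/2$. If $0\le X\le1$ and $t\in T_{0,\beta}(X)$, then $t1_{\{X\ge t\}}\le X\le t+(1-t)1_{\{X>t\}}$. Hence $t/2\le\rho(X)\le(1+t)/2$, and $d_\infty(\rho,T_{0,\beta})\le1$.

In all other cases, Theorem \ref{thm:main} applies to the bounds $\rho\pm\eps'D_p$ for $\eps'>\eps$ close to $\eps$; take $x=1/2$, $u$ close to $0$ and $v$ close to $1$. The resulting compact sets decrease as $\eps'\downarrow\eps$, so they have a common point $(q,\beta)$. Then $T_{q,\beta}(X)$ contains a point within $\eps D_p(X)$ of $\rho(X)$, for every $X$.

If $T_{q,\beta}(X)$ is not a single point, then $q=0$ and it is the interval between two adjacent atoms. Moving an arbitrarily small mass from one of these atoms to the other makes either of them the unique quantile. Such a move changes $D_p$ by an arbitrarily small amount, and also $\rho$, because $h(0+)=0$. So the bound holds on the whole interval.
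\end{proof}

\subsection{Expected shortfall}

For ES and $p=\infty$, we give an explicit score that is almost optimal among all scoring functions, order-sensitive or not.

\begin{thm}\label{thm:ES}
Let $\alpha\in(0,1)$ and
\[
a=\frac1{1+\sqrt{2(1-\alpha)}},\qquad q=\frac{1+a^2}2,\qquad\beta=\frac{q^q(1-q)^{1-q}}{\alpha a^2}.
\]
Then
\[
(1-a)^2\le\el_\infty^*(\ES_\alpha)\le d_\infty(\ES_\alpha,T_{q,\beta})\le(1-a)^2+2(\alpha a^2)^{1/(1-q)}.
\]
Moreover, if $T_{q_\alpha,\beta_\alpha}$ attains $\el_\infty(\ES_\alpha)$, then $q_\alpha\to2-\sqrt2$ as $\alpha\to0$. In particular, no expectile is optimal for small $\alpha$.
\end{thm}

For $\alpha=0.025$ we find $1+q\approx1.587$ and $\beta\approx116.6$. As fractions of the range, the two bounds are about $0.16978$ and differ by less than $2\cdot10^{-6}$. As $\alpha\to0$, the least bias tends to $3-2\sqrt2$ times the range.

\begin{proof}
Put $b=(1-a)^2/2$. Then $b<a$ and
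\[
q=a+b,\qquad1-\alpha=b/a^2,\qquad1-\alpha a=(1-q)/a .
\]

\emph{Lower bound.} Suppose that $s$ has bias less than $2b$. Its error is then less than $b$ for all distributions on $[0,1]$. Let $t\in T_s(B_{\alpha a})$. Since $\ES_\alpha(B_{\alpha a})=a$, we have $0<t<q$. Apply Lemma \ref{lem:three} with $u=\alpha a$ and $v=\alpha$, so that $r=b/(1-q)$ and $h(v)=1$. We have $t\in T_s(P_t)$ by \eqref{eq:dilute}, whereas $\ES_\alpha(P_t)-t\ge r(1-t)>b$. This is a contradiction.

\emph{Underestimation.} Write $T=T_{q,\beta}$. By equivariance we may assume that $0\le X\le1$. Let $t=T(X)$, and choose $A$ with $\prob(A)=\alpha$ and $\ES_\alpha(X)=\E[X|A]$. By \eqref{eq:power},
\begin{align*}
\E(X-t)_+&\le(1-t)^{1-q}\,\E(X-t)_+^q=\beta^{-1}(1-t)^{1-q}\,\E(t-X)_+^q\\
&\le\beta^{-1}\Big((1-\alpha)t^q(1-t)^{1-q}+\alpha\,\E[(t-X)_+^q|A]\Big).
\end{align*}
As $t^q(1-t)^{1-q}$ is maximal at $t=q$, it follows that
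\begin{align*}
\ES_\alpha(X)-t&\le\alpha^{-1}\E(X-t)_+-\E[(t-X)_+|A]\\
&\le(1-\alpha)a^2+\max_{y\ge0}\,(y^q/\beta-y)=b+(\alpha a^2)^{1/(1-q)}.
\end{align*}

\emph{Overestimation.} We first show that
\begin{equation}\label{eq:tangent}
k(u)\le u/\alpha+b,\qquad u\in[0,1].
\end{equation}
The inverse of $k$ is $\pi(t)=t^q/(t^q+\beta(1-t)^q)$, and $\pi'=q\pi(1-\pi)/(t(1-t))$. We find $\pi(q)=\alpha a$ and $\pi'(q)=\alpha$. Thus \eqref{eq:tangent} says that $\pi$ lies above its tangent $\alpha(t-b)$ at $t=q$. The sign of $\pi''$ is that of $\chi(t)=2t-1+q(1-2\pi(t))$. At a zero of $\chi$ we have $4t(1-t)=1-q^2+4q^2\pi(1-\pi)$, and therefore $\chi'=2-2q\pi'>0$. Also $\chi(0)<0$, and $\chi(q)\ge(1-q)(2q-1)>0$ because $\pi(q)\le q$. So $\pi$ is concave on $[0,t_1]$ and convex on $[t_1,1]$ for some $t_1<q$. It lies above the tangent on $[t_1,1]$ and at $0$, hence everywhere.

Now let $0\le X\le1$ with $T(X)>\ES_\alpha(X)$. Let $c=F_X^{-1}(1-\alpha)$. Replacing $X$ by $(X-c)_+$ lowers $\ES_\alpha$ by $c$ and $T$ by at most $c$. So we may assume that $\prob(X>0)\le\alpha$, and then $\ES_\alpha(X)=\E X/\alpha$. Put $t=T(X)$ and $V(y)=\beta y_+^q-y_-^q$. The continuous function $f(z)=(V(z-t)-V(-t))/z$ is increasing on $(0,t]$, since $V$ is convex on $[-t,0]$. Hence it attains its maximum over $(0,1]$ at some $z\ge t>\E X$. Let $X'$ equal $z$ with probability $\E X/z$, and $0$ otherwise. Then
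\[
0=\E V(X-t)\le V(-t)+f(z)\,\E X=\E V(X'-t).
\]
By \eqref{eq:tangent}, $t\le T(X')=zk(\E X/z)\le\ES_\alpha(X)+b$.

\emph{The optimal exponent.} By the bounds just proved, $\eps_\alpha=\el_\infty(\ES_\alpha)/2$ tends to $b_0=3-2\sqrt2$. Let $\alpha$ be so small that $\eps_\alpha<1/4$. Then $q_\alpha>0$, because every $T_{0,\beta}$ takes the value $[0,1]$ at some $B_u$. For $t\in[1/2,3/4]$, choose $u$ with $T_{q_\alpha,\beta_\alpha}(B_u)=t$, and put
\[
w_\alpha(t)=\frac u{\alpha(1-u)}=\frac1{\alpha\beta_\alpha}\Big(\frac t{1-t}\Big)^{q_\alpha}.
\]
Since $|\ES_\alpha(B_u)-t|\le\eps_\alpha$, we have $u<\alpha$ and $u/\alpha\ge t-\eps_\alpha$. Together with \eqref{eq:dilute} and \eqref{eq:P} for $v=\alpha$, this gives
\[
t-\eps_\alpha\le w_\alpha(t)\le\frac{\eps_\alpha}{(1-\alpha)(1-t)}.
\]
The choices $t=1/2$ and $t=3/4$ show that $q_\alpha$ and $\log(\alpha\beta_\alpha)$ stay bounded. Along a convergent subsequence, $w_\alpha$ tends to a function $w(t)=c_0(t/(1-t))^{q_0}$ with $t-b_0\le w(t)\le b_0/(1-t)$. At $t_0=2-\sqrt2$ both bounds have value $\sqrt2-1$ and slope $1$. Therefore $q_0=t_0(1-t_0)w'(t_0)/w(t_0)=2-\sqrt2$.
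\end{proof}

\subsection{Expectiles}

At the two ends of the scale of norms, expectiles are optimal or nearly so.

\begin{thm}\label{thm:expectile}
Let $\rho$ be a coherent risk measure.
\begin{enumerate}
\item[(a)] We have $\el_1(\rho)=\ex_1(\rho)$. If this number is finite, it is attained by a coherent expectile.
\item[(b)] If $\beta\ge1$ solves $h(1/(1+\beta))=1/2$, then $d_\infty(\rho,e_\beta)\le6\el_\infty^*(\rho)$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Assume that $\eps=\el_1(\rho)$ is finite, and let $T_{q,\beta}$ attain it. Note that $D_1(B_u)=\min(u,1-u)$.

We have $k(u)\ge u-\eps(1-u)$. If $q>1$, this contradicts $1-k(u)\sim((1-u)/\beta)^{1/q}$ as $u\to1$.

If $q<1$, then $T_{q,\beta}(B_u)=o(u)$ as $u\to0$. As $h(u)/u$ is decreasing, we obtain $h(u)\le\eps u$ for all $u$. Writing $X_+$ as a positive combination of indicators yields $\rho(X)\le\eps\,\E X_+$. Hence $0\le\rho(X)-\E X\le(\eps-1)\E X_++\E X_-\le\eps\,\E|X|$, where we used $\eps\ge h(1)=1$. So the expected value $e_1$ is optimal.

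If $q=1$ and $\beta<1$, then $e_\beta\le\E\le\rho$, and again $e_1$ is optimal. The remaining case is $q=1$, $\beta\ge1$.

(b) Let $s$ have bias at most $2\eps$, so that its error is at most $\eps$ for distributions on $[0,1]$. Let $t\in T_s(B_u)$, and let $t'$ be the point of $[0,1]$ nearest to $t$. Then $|t'-h(u)|\le\eps$ and
\[
\rho(\lambda B_u+(1-\lambda)\delta_{t'})\le t'+\eps,\qquad\lambda\in[0,1].
\]
This follows from \eqref{eq:dilute} if $t=t'$, it is trivial if $t>1$, and it follows from $h(u)\le\eps$ if $t<0$. Moving the atom from $t'$ to $h(u)$ raises $\rho$ by at most $(h(u)-t')_+$, so
\begin{equation}\label{eq:defect}
\rho(\lambda B_u+(1-\lambda)\delta_{h(u)})\le h(u)+2\eps .
\end{equation}
We use \eqref{eq:P} with $t=h(u)$ and \eqref{eq:Q} with $t=h(v)$. For all $u<v$, this gives
\[
\big|r\,h(v)(1-h(u))-h(u)(1-h(v))\big|\le2\eps .
\]
For $v=1/(1+\beta)$ we obtain $|h(u)-r/(1+r)|\le4\eps$, where $r/(1+r)=h_\beta(u)$. For $u=1/(1+\beta)$ we obtain $|h(v)-1/(1+r)|\le4\eps$, where $1/(1+r)=h_\beta(v)$. Hence $|h-h_\beta|\le4\eps$ everywhere.

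Let $0\le X\le1$ be non-constant and $t=e_\beta(X)$. By \eqref{eq:cond} with $A=\{X>t\}$, we have $\rho(X)\ge t-4\eps$. For the converse, spread each value of $X$ in $(0,t)$ to $\{0,t\}$ and each value in $(t,1)$ to $\{t,1\}$, preserving its mean. This does not decrease $\rho$, and it leaves $\E(X-t)_\pm$ unchanged. So the new distribution is $\lambda B_u+(1-\lambda)\delta_t$ with $t=h_\beta(u)$. Moving the atom from $t$ to $h(u)$ and using \eqref{eq:defect}, we get
\[
\rho(X)\le\max(t,h(u))+2\eps\le t+6\eps .
\]
Thus $d_\infty(\rho,e_\beta)\le12\eps$.
\end{proof}

\begin{rem}
For $\el_\infty^*(\rho)=0$, part (b) is the characterization of \citet{Ziegel2016}. The proof only uses \eqref{eq:dilute} for distributions with at most three atoms. Two atoms would not suffice, since her spectral risk measure $\mathfrak u_C$ agrees with an expectile on all two-point distributions; see \citet[Section 3]{Delbaen2013}.
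\end{rem}

\begin{cor}\label{cor:ES1}
Let $\alpha\le1/2$ and $\gamma=\big(\alpha+\sqrt{\alpha^2+8(1-\alpha)}\big)/2$. Then
\[
\el_1(\ES_\alpha)=d_1(\ES_\alpha,e_{\gamma/\alpha})=\frac{\gamma-1}\alpha .
\]
\end{cor}
\begin{proof}
Evaluating at $B_u$ for $u\to0$ and for $u=\alpha$ shows that
\[
d_1(\ES_\alpha,e_\beta)\ge\max\Big(\beta-\frac1\alpha,\ \frac{1-h_\beta(\alpha)}\alpha\Big).
\]
The first term increases and the second decreases in $\beta$. Both equal $(\gamma-1)/\alpha$ at $\beta=\gamma/\alpha$. By Theorem \ref{thm:expectile}(a), it remains to prove the upper bound for this $\beta$.

If $\prob(A)=u\le1/2$, then $|\E[X|A]-\E[X|A^c]|\le D_1(X)/u$. Applying \eqref{eq:cond} to $e_\beta$ and an upper tail event of probability $\alpha$ gives $\ES_\alpha-e_\beta\le(1-h_\beta(\alpha))D_1/\alpha$. Applying it to $\ES_\alpha$ and $A=\{X>e_\beta(X)\}$ gives $e_\beta(X)\le\ES_\alpha(X)$ if $\prob(A)\ge\alpha$. Otherwise it gives $e_\beta(X)-\ES_\alpha(X)\le(\beta-1/\alpha)D_1(X)$, because $h_\beta(u)\le\beta u$.
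\end{proof}

\subsection{Almost elicitable risk measures}

In this section $1<p<\infty$, and $K$ denotes positive constants that depend only on $p$. For $q\ge1$ and $\beta\ge1$, let $\kappa_{q,\beta}(X)$ be the unique zero of
\begin{equation}\label{eq:G}
G(x)=(\beta^{1/q}-1)\,\|(X-x)_+\|_q+\E X-x .
\end{equation}
The right-hand side is an increasing sublinear function of $X-x$, so $\kappa_{q,\beta}$ is a coherent risk measure. It is the capital needed to bring the Kappa ratio of \citet{KaplanKnowles2004} up to a given level; for $q=2$ this is the Sortino ratio. Note that $\kappa_{1,\beta}=e_\beta$.

The following theorem determines $\el_p$ up to a constant factor.

\begin{thm}\label{thm:kappa}
For every coherent risk measure $\rho$,
\[
K^{-1}\el_p(\rho)\le\inf_{1\le q\le p,\ \beta\ge1}\big\{d_p(\rho,\kappa_{q,\beta})+q-1\big\}\le K\el_p(\rho).
\]
\end{thm}

The parameter $q$ cannot be dispensed with, and the cost of setting $q=1$ is known up to a constant.

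\begin{thm}\label{thm:unstable}
Every coherent risk measure with $L_p(\rho)<\infty$ satisfies
\[
\ex_p(\rho)\le K(1+L_p(\rho))\el_p(\rho).
\]
There are coherent risk measures $\rho_n$ that satisfy the reverse inequality, with $K^{-1}$ in place of $K$, and for which
\[
\el_p(\rho_n)\to0,\qquad\ex_p(\rho_n)\to\infty .
\]
\end{thm}

Both theorems rest on the fact that the error in (i) below grows with $\beta$, while the error in (ii) does not.

\begin{lem}\label{lem:compare}
Let $\beta\ge1$ and $0<q\le p$.
\begin{enumerate}
\item[(i)] We have $d_p(T_{q,\beta},e_\beta)\le K|q-1|\beta^{1/p}$ and $L_p(e_\beta)\le2\beta^{1/p}$.
\item[(ii)] If $q\ge1$, then $d_p(T_{q,\beta},\kappa_{q,\beta})\le K(q-1)$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Suppose first that $\beta=1$. Let $\|X\|_p\le1$ and $t=T_{q,1}(X)$. If $t>4$, then $\prob(X<t/2)\ge1/2$, so
\[
\tfrac12(t/2)^q\le\E(t-X)_+^q=\E(X-t)_+^q\le t^{q-p}.
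\]
This gives $t^p\le2^{p+1}<4^p$, a contradiction. By symmetry $|t|\le4$, which settles the case $|q-1|\ge\min(1,p-1)/2$. For the other values of $q$, the mean value theorem gives $|y-y^q|\le K|q-1|(1+y^p)$ for all $y\ge0$. With $W=X-t$ we have $\E\,\mathrm{sgn}(W)|W|^q=0$ and $\|W\|_p\le5$. Hence
\[
|\E X-t|\le\E\big||W|-|W|^q\big|\le K|q-1| .
\]

For general $\beta$, the difference of the two sides of \eqref{eq:power} is the maximum of $\E[w(X)\,\mathrm{sgn}(X-t)|X-t|^q]$ over all functions $w$ with values in $[1,\beta]$. Therefore $T_{q,\beta}(X)=\max_wT_{q,1}(X_w)$, where the distribution of $X_w$ has density $w/\E w(X)$ with respect to that of $X$. In particular, $e_\beta(X)=\max_w\E X_w$. Both claims now follow from $\|X_w\|_p\le\beta^{1/p}\|X\|_p$.

(ii) Let $t=T_{q,\beta}(X)$ and $W=X-t$. Then $\beta^{1/q}\|W_+\|_q=\|W_-\|_q$, so
\[
G(t)=\big(\|W_-\|_q-\E W_-\big)-\big(\|W_+\|_q-\E W_+\big).
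\]
Let $Z$ be $W_+$ or $W_-$, and $\theta=(1-1/q)/(1-1/p)$. By H\"older's inequality, $\|Z\|_q\le(\E Z)^{1-\theta}\|Z\|_p^\theta\le(1-\theta)\E Z+\theta\|Z\|_p$. As $Z$ is a $1$-Lipschitz function of $X$,
\[
0\le\|Z\|_q-\E Z\le\theta\|Z-\E Z\|_p\le2\theta D_p(Z)\le2\theta D_p(X).
\]
The function $G$ decreases at rate at least one. Hence $|\kappa_{q,\beta}(X)-t|\le|G(t)|\le2\theta D_p(X)$, and $\theta\le K(q-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kappa}]
The first inequality follows from Lemma \ref{lem:compare}(ii). For the second, assume that $\eps=\el_p(\rho)$ is finite and let $T_{q,\beta}$ attain it. We show that
\begin{equation}\label{eq:alt}
\ex_p(\rho)\le K\eps\qquad\text{or}\qquad\beta\ge1\ \text{ and }\ 1\le q\le\min(p,1+K\eps).
\end{equation}
In the first case we are done because $\kappa_{1,\beta}=e_\beta$, and in the second by Lemma \ref{lem:compare}(ii).

Suppose that $q=0$, and put $u=1/(1+\beta)$. Then $T_{0,\beta}(B_u)=[0,1]$, so $1\le2\eps u^{1/p}$. If $\|X\|_p\le1$, every $t\in T_{0,\beta}(X)$ satisfies $t\le u^{-1/p}\le2\eps$. Hence $0\le\rho(X)-\E X\le3\eps+1\le5\eps$, and \eqref{eq:alt} holds.

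Let $q>0$. From $1-k(u)\le(1-u)+\eps(1-u)^{1/p}$ and \eqref{eq:k} we obtain $q\le p$ by letting $u\to1$. Choose $u<v$ with $k(u)=1/3$ and $k(v)=2/3$. By \eqref{eq:k},
\begin{equation}\label{eq:uv}
r=4^{-q},\qquad v^{1/p}\le\min(1,2\beta^{-1/p}).
\end{equation}
By \eqref{eq:dilute}, $T_{q,\beta}(P_{1/3})=1/3$ and $T_{q,\beta}(Q_{2/3})=2/3$. The dispersion $D_p$ is at most $v^{1/p}$ for $P_{1/3}$ and $B_v$, and at most $1$ for $Q_{2/3}$ and $B_u$. We insert $h(v)\ge2/3-\eps v^{1/p}$ in \eqref{eq:P} and $h(u)\ge1/3-\eps$ in \eqref{eq:Q}. This gives
\[
-18\eps\le4^{1-q}-1\le18\eps v^{1/p}.
\]
Consequently,
\[
|q-1|\le K\eps,\qquad(1-q)\beta^{1/p}\le K\eps .
\]
If $\beta<1$, then $\E\le\rho\le T_{q,1}+\eps D_p$, and Lemma \ref{lem:compare}(i) gives $L_p(\rho)\le K\eps$. If $\beta\ge1$ and $q<1$, it gives $d_p(\rho,e_\beta)\le K\eps$. The remaining case is the second alternative in \eqref{eq:alt}.
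\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unstable}]
Let $\eps$, $q$ and $\beta$ be as in the previous proof, and $L=L_p(\rho)\ge\eps$. We only need to consider the second alternative in \eqref{eq:alt}. There, Lemma \ref{lem:compare}(i) gives $\ex_p(\rho)\le K\eps\beta^{1/p}$. For $w=1/(1+\beta)$ we have
\[
1/2=k(w)\le w+(L+\eps)w^{1/p}\le(1+2L)\beta^{-1/p},
\]
which proves the inequality.

Now let $\rho=\kappa_{q,\beta}$ with $1<q\le p$ and $\beta\ge1$. By Lemma \ref{lem:compare},
\[
\el_p(\rho)\le K(q-1),\qquad L_p(\rho)\le K\beta^{1/p}.
\]
Take $u$ and $v$ as in \eqref{eq:uv}. For any $\gamma>0$, the odds of $h_\gamma(v)$ are $4^q$ times the odds of $h_\gamma(u)$. So $h_\gamma(v)\ge2^q/(1+2^q)$ or $h_\gamma(u)\le1/(1+2^q)$. Thus $e_\gamma$ and $T_{q,\beta}$ differ by at least $2^q/(1+2^q)-2/3\ge(q-1)/K$ at $B_u$ or at $B_v$. Both distributions have $D_p\le2\beta^{-1/p}$. With Lemma \ref{lem:compare}(ii), we conclude that
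\[
\ex_p(\rho)\ge(q-1)\big(\beta^{1/p}/K-K\big).
\]
The choice $\beta=n^{2p}$, $q=1+1/n$ has all the required properties for large $n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Let $\mathcal K$ be the set of functions $V:\R\setminus\{0\}\to\R$ with $V(1)=1$ such that, for all $X\in\mathcal P$ without an atom at zero,
\begin{equation}\label{eq:sign}
\up(X)<0\ \Longrightarrow\ \E V(X)\le0,\qquad\lo(X)>0\ \Longrightarrow\ \E V(X)\ge0 .
\end{equation}
This set is convex, and it is closed under pointwise convergence.

\emph{Step 1: $\mathcal K$ is compact.} By equivariance, $\lo(\delta_y)=\up(\delta_y)=y$. Hence $yV(y)\ge0$ for all $V\in\mathcal K$. The open interval $I=(\up(B_u),\lo(B_v))\cap(0,1)$ is not empty. If $y,z>0$ and $z/(y+z)\in I$, then
\[
\up(u\delta_y+(1-u)\delta_{-z})<0<\lo(v\delta_y+(1-v)\delta_{-z}).
\]
With $M=\max(1,(1-u)/u,v/(1-v))$, condition \eqref{eq:sign} gives
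\[
M^{-1}|V(-z)|\le V(y)\le M|V(-z)| .
\]
As $I$ is open, there is $\vartheta>1$ such that any $y,y'>0$ with $y'/y\in[1/\vartheta,\vartheta]$ can be compared with the same $z$. Then $V(y')\le M^2V(y)$. We iterate this estimate, starting from $V(1)=1$, and use one more comparison to reach negative arguments. The result is a locally bounded function $H$ on $\R\setminus\{0\}$, independent of $V$, such that
\begin{equation}\label{eq:harnack}
1/H(y)\le|V(y)|\le H(y).
\end{equation}
So $\mathcal K$ is compact in the product topology. Note that, for fixed $y$, the proof of \eqref{eq:harnack} uses only finitely many of the conditions \eqref{eq:sign}.

\emph{Step 2: $\mathcal K$ is not empty.} Put $V_n(y)=s(-1/n,y)-s(1/n,y)$. By order-sensitivity, $\E V_n(X)<0$ if $\up(X)<-1/n$, and $\E V_n(X)>0$ if $\lo(X)>1/n$. In particular, $V_n(1)>0$ for $n\ge2$. The functions $V_n/V_n(1)$ satisfy each single condition in \eqref{eq:sign} for all large $n$. For fixed $y$, they therefore satisfy \eqref{eq:harnack} for all large $n$. Their pointwise limit along a free ultrafilter is finite and belongs to $\mathcal K$.

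\emph{Step 3: a common fixed point.} For $\lambda>0$, define
\[
(\Phi_\lambda V)(y)=V(\lambda y)/V(\lambda).
\]
By \eqref{eq:harnack} and the homogeneity of $\lo$ and $\up$, this is a continuous map from $\mathcal K$ to itself. Suppose that $V\in\mathcal K$ is fixed by $\Phi_{\lambda_1},\dots,\Phi_{\lambda_j}$, where $j\ge0$. The set
\[
\{W\in\mathcal K\;|\;W(\lambda_iy)=V(\lambda_i)W(y)\text{ for all }y\ne0\text{ and }i\le j\}
\]
contains $V$, is compact and convex, and is mapped into itself by every $\Phi_\lambda$. Its elements are fixed by $\Phi_{\lambda_1},\dots,\Phi_{\lambda_j}$. By the Schauder--Tychonoff theorem, it contains a fixed point of $\Phi_{\lambda_{j+1}}$. By induction, any finite number of the maps $\Phi_\lambda$ have a common fixed point. Hence the compact set $\mathcal F$ of points fixed by all of them is not empty.

Any $V\in\mathcal F$ satisfies $V(\lambda y)=V(\lambda)V(y)$. It is thus positive, multiplicative and locally bounded on $(0,\infty)$. It follows that $V=V_{q,\beta}$ for some $q\in\R$ and $\beta>0$, where
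\[
V_{q,\beta}(y)=\begin{cases}y^q,&y>0,\\-|y|^q/\beta,&y<0.\end{cases}
\]
Conversely, every $V_{q,\beta}$ in $\mathcal K$ belongs to $\mathcal F$.

\emph{Step 4: identification of $\mathcal F$.} By translation equivariance, $V_{q,\beta}\in\mathcal K$ if and only if, for all $X\in\mathcal P$ and all $t$ that are not atoms of $X$,
\begin{equation}\label{eq:ident}
\E V_{q,\beta}(X-t)\begin{cases}\le0,&t>\up(X),\\\ge0,&t<\lo(X).\end{cases}
\end{equation}
This excludes $q<0$: for $X\sim B_u$ the left-hand side would tend to $+\infty$ as $t\uparrow1$, although $\up(B_u)<1$. For $q\ge0$, the function $t\mapsto\E s_{q,\beta}(t,X)$ is convex, with derivative $-(1+q)\beta\,\E V_{q,\beta}(X-t)$ off the atoms of $X$. The interval $[\lo(X),\up(X)]$ contains $T_s(X)$, so it is not empty. Therefore \eqref{eq:ident} holds if and only if this interval contains a minimizer.

The set of parameters in the theorem is thus the image of $\mathcal F$ under the continuous map $V\mapsto(\log_2V(2),-1/V(-1))$. It is non-empty and compact. \hfill\qed

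\section{Discussion}\label{sec:disc}

Whether expectiles are the best elicitable substitutes for coherent risk measures depends on the yardstick. They are optimal in mean absolute deviations, and within a fixed factor of the optimum for losses of known range. In standard deviations, no such guarantee exists. The counterexamples have large $\beta$, so they concern the far tail, which is the region of interest in regulation. In every case a least biased score can be found among the power scores, so restricting attention to convex, homogeneous and translation invariant scores costs nothing.

For ES itself, the unavoidable bias is large: about $17\%$ of the range, or about $(\sqrt2-1)/\alpha$ mean absolute deviations for small $\alpha$. These are worst cases over all distributions, and the bias can be much smaller within a specific model. In the absence of a model, they quantify what is gained by reporting value at risk together with ES.

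Some questions remain. We do not know whether order-sensitivity can be dropped from Theorem \ref{thm:main}. Theorem \ref{thm:expectile}(b) shows that for $p=\infty$ dropping it gains at most a factor six, and Theorem \ref{thm:ES} shows that for ES in the tail it gains almost nothing. We have not determined the best constant in place of six, nor closed the small gap in Theorem \ref{thm:ES}. Finally, Theorem \ref{thm:main} applies to any equivariant target. It could be used to find least biased scores for range value at risk and other distortion risk measures, which are rarely elicitable \citep{WangZiegel2015,KouPeng2016}.

\end{document}
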